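# Small Steps or Rare Leaps? Learning and Earning with One-Point Feedback under Limited Price Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who observes one revenue per period must move prices in order to learn, yet firms limit how often and how far prices move. We ask how such an allowance should be spent when the optimal price drifts. For strongly concave revenue, we determine the minimax dynamic regret, up to logarithmic and dimension factors, for every degree of smoothness and every budget on the $\gamma$-th powers of the price changes. These budgets range from a limit on the number of changes ($\gamma=0$) to a cap on their size ($\gamma=\infty$). The answer changes at $\gamma=2$. Below this value, the optimal policy runs rarer and larger experiments as revenue gets smoother, and every extra derivative lowers the regret caused by the budget. From this value on, small continual perturbations are optimal, and even linear demand brings no advantage. The policies are explicit and run in polynomial time. For $\gamma\le1$, one policy is optimal without knowing the smoothness.

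## 1 Introduction

Yang, Xu, Hu and Hu (2026) study a seller who posts one price vector per period and observes only the resulting revenue. They measure market change by the distance $V_T$ that the optimal price travels in $T$ periods. Their policy perturbs the price in every period by an amount $\delta$, and it estimates the gradient with a bias of order $\delta^p$.

Two features of their analysis prompt this paper. First, path variation is measured only for the market. With their tuning for $p=2$ and a known $V_T$, the seller's own prices travel about $T^{7/8}V_T^{1/8}$. Second, $p$ enters their rates only through $\min\{p,2\}$, so very accurate estimators appear to be useless.

We therefore apply the variation budget to the seller as well. *Should a limited allowance for price changes be spent on many small experiments or on a few large ones, and does the answer depend on $p$?*

We show that the minimax regret is the unconstrained rate $T^{3/5}V_T^{2/5}$ plus a term caused by the allowance, capped at order $T$. The table gives this term in three cases, together with its exponent. Here $p=1$ means a Lipschitz gradient and $p=\infty$ means linear demand.

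| Limit on posted prices | Regret caused by the limit | $p=1$ | $p=2$ | $p=\infty$ |
|---|---|---|---|---|
| At most $M$ changes | $T(V_T/M)^{2p/(3p+2)}$ | $2/5$ | $1/2$ | $2/3$ |
| Total distance at most $W$ | $T(V_T/W)^{2p/(3p+1)}$ | $1/2$ | $4/7$ | $2/3$ |
| Each change at most $h$ | $T(V_T/(hT))^{1/2}$ | $1/2$ | $1/2$ | $1/2$ |

The form of the limit matters. Take linear demand and $V_T=1$. A total distance of $T^{3/5}$ suffices for the unconstrained regret $T^{3/5}$. If the same distance is granted as an equal cap in each period, the best possible regret rises to $T^{7/10}$.

An informal calculation explains the threshold. An experiment of size $\delta$, reached in $\tau$ equal steps, gives information of order $\delta^2$. It loses revenue $\tau\delta^2$ and uses $\tau^{1-\gamma}\delta^\gamma$ of the budget. Per unit of information, the revenue loss does not depend on $\delta$, while the budget use is proportional to $\delta^{\gamma-2}$. For $\gamma<2$, experiments should thus be as large as the bias permits. Our lower bound shows that no policy improves on this trade.

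**Organization:** Section 2 reviews earlier work and Section 3 states the model. Section 4 gives matching bounds for known $p$, and Section 5 treats unknown $p$. Section 6 concludes. Proofs are in the E-Companion.

**Notation:** We take $T\ge3$ and write $\ell=1+\log_2T$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ is polynomial in $d$, $\ell$ and the model constants $L,1/\mu,B_r,\sigma_\xi,1/\delta_0$. Its coefficients depend only on the kernel order $k$ of Section 4.1. The constants $C_1,\dots,C_5$ are computable and are $\lesssim1$. We set $0^0=0$, $1/\infty=0$ and $\delta^\infty=0$.

## 2 Related Literature

Nonstationary optimization with one-point feedback was developed by Besbes et al. (2015) and Zhao et al. (2021). For strongly convex smooth losses, Liu et al. (2025) prove a path-length bound of order $T^{2/3}V_T^{1/3}$ and a lower bound of order $T^{3/5}V_T^{2/5}$. None of these papers restricts the learner's movements. The standard way to allow only $M$ changes is to hold each price for $T/M$ periods, which turns their upper bound into the exponent $1/3$ in the first row of our table. Our contribution is the regret caused by the budget.

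The closest work on restricted movement uses a static benchmark. Dekel et al. (2014) settle finite bandits with switching costs, and our lower bound uses their multi-scale random walk. Koren et al. (2017) charge the distance moved and apply this to pricing. Cheung et al. (2017) limit the number of price changes under stationary demand. Dynamic regret with movement costs or budgets has been studied under gradient feedback (Qiu et al., 2026; Patel, 2026), where no experiments are needed. Quadratic price adjustment costs go back to Rotemberg (1982).

Higher smoothness is known to reduce the final error in derivative-free optimization, through kernel estimators that we also use (Polyak and Tsybakov, 1990; Bach and Perchet, 2016; Akhavan et al., 2020). It does not improve the regret rate for strongly convex losses, since quadratics are already hardest (Shamir, 2013). We show that it does improve the regret under a subquadratic budget, and under no other budget in our family.

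The tracking routine in Section 4.1 combines known tools. These are logarithmic-regret gradient steps (Hazan et al., 2007), fixed share (Herbster and Warmuth, 1998), experts on dyadic intervals (Hazan and Seshadhri, 2009; Daniely et al., 2015), and quadratic surrogates (van Erven and Koolen, 2016; Liu et al., 2025). Section 5 follows the comparison principle of Lepski (1990).

## 3 Problem Formulation

In period $t$, the seller posts $\tilde x_t$ in a convex body $\mathcal K\subset\mathbb R^d_+$ and observes $\phi_t=r_t(\tilde x_t)+\xi_t$. The functions $r_t$ are fixed in advance. The convex body $\Theta$ has diameter $D=\sqrt d$, and its $\delta_0$-neighborhood lies in $\mathcal K$ for some $\delta_0\in(0,1]$.

**Assumption 1 (Revenue).** Each $r_t$ is $\mu$-strongly concave on $\mathcal K$, has an $L$-Lipschitz gradient, and satisfies $|r_t|\le B_r$. Its maximizer $x_t^*$ lies in $\Theta$, and $\sum_{t\ge2}\|x_t^*-x_{t-1}^*\|\le V_T$ for a known $V_T\in[1,T]$.

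**Assumption 2 (Smoothness of order $p\in[1,\infty]$).** If $p<\infty$, the Taylor polynomial of $r_t$ of degree $\lceil p\rceil$ at any $x\in\Theta$ is within $L\|y-x\|^{p+1}$ of $r_t(y)$ for all $y\in\mathcal K$. If $p=\infty$, each $r_t$ is quadratic.

**Assumption 3 (Noise).** Given the past and the seller's randomization so far, $\mathsf E e^{\lambda\xi_t}\le e^{\lambda^2\sigma_\xi^2/2}$ for all $\lambda$.

Assumption 1 adds strong concavity to the model of Yang et al., whose synthetic examples satisfy it with $p=\infty$. It implies Assumption 2 with $p=1$. As in their model, $V_T$ restricts only the maximizers, so the level of revenue may fluctuate freely.

Performance is measured by
$$\mathrm{D\text{-}Reg}(T)=\mathsf E\sum_{t=1}^T\big(r_t(x_t^*)-r_t(\tilde x_t)\big).$$
For $\gamma\in[0,\infty)$, put $\bar\gamma=\max\{\gamma,1\}$ and define the mean adjustment
$$\mathcal W_\gamma=\Big(\frac1T\sum_{t=2}^T\|\tilde x_t-\tilde x_{t-1}\|^\gamma\Big)^{1/\bar\gamma},\qquad \mathcal W_\infty=\max_t\|\tilde x_t-\tilde x_{t-1}\|.$$
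The seller must keep $\mathcal W_\gamma\le w$ for a given $w>0$. With $v=V_T/T$, the minimax regret will be
$$R^*=T\min\Big\{1,\ v^{2/5}+(v/w)^{2/\chi}\Big\},\qquad
\chi=\begin{cases}3+(2-\gamma)/p,&0\le\gamma\le1,\\ 4-(2/\gamma-1)(1-1/p),&1\le\gamma\le2,\\ 4,&2\le\gamma\le\infty.\end{cases}$$
Note that $3\le\chi\le5$.

## 4 Known $p$: Spaced Experiments

### 4.1 Tracking the Optimal Price

Fix an integer $k\ge2$, with $k\ge p$ if $p$ is finite. Let $\zeta$ be uniform on $[-1,1]$. Let $\kappa$ be the polynomial of degree at most $k$ with $\mathsf E[\kappa(\zeta)\zeta^j]=\mathbf 1\{j=1\}$ for $0\le j\le k$.

An *experiment* of size $\delta\in[1/T,1]$ with center $x\in\Theta$ draws $\zeta$ and a uniform coordinate $I$. It posts $x+\delta\delta_0\zeta e_I$ in some period $t$ and returns
$$G=\frac{d\,\kappa(\zeta)\,\hat\phi_t}{\delta\delta_0}\,e_I ,$$
where $\hat\phi_t$ is $\phi_t$ clipped at $\pm(B_r+2\sigma_\xi\sqrt{\ln T})$. Given the history $\mathcal F$ before the draw,
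$$\|G\|\le C_2/\delta,\qquad \big\|\mathsf E[G\mid\mathcal F]-\nabla r_t(x)\big\|\le C_1(\delta^p+1/T).\tag{1}$$

The estimates are passed to a pool of restarting experts. A restart resets the step size but keeps the current point, so the output never jumps.

> **Algorithm 1: Tracker for experiments of size $\delta$.**
> Put $\bar G=(C_2+\mu D/2)/\delta$, $\varepsilon=\mu/(2\bar G^2)$ and $m=\lfloor\ell\rfloor$. Start experts $i=0,\dots,m-1$ at points $y_1^i\in\Theta$ with weights $\omega_1^i=1/m$. In round $b=1,2,\dots$:
> 1. Output $y_b=\sum_i\omega_b^iy_b^i$.
> 2. Receive a center $x_b\in\Theta$ and an estimate $G_b$. Form $q_b(y)=G_b^{\mathtt T}(y-x_b)-\frac\mu4\|y-x_b\|^2$.
> 3. Expert $i$ works in consecutive batches of $2^i$ rounds. If $b$ is the $a$-th round of its batch, let $y_{b+1}^i$ be the projection onto $\Theta$ of $y_b^i+\frac{2}{\mu(a+\delta^{-2})}\nabla q_b(y_b^i)$.
> 4. Set $\omega_{b+1}^i=\big(1-\frac1T\big)\dfrac{\omega_b^ie^{\varepsilon q_b(y_b^i)}}{\sum_j\omega_b^je^{\varepsilon q_b(y_b^j)}}+\dfrac1{Tm}$.

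**Proposition 1.** *For any inputs with $\|G_b\|\le C_2/\delta$, we have $\|y_{b+1}-y_b\|\le C_3\delta$, where $C_3=2C_2/\mu+5D$. Moreover, every interval $\mathcal I\subset\{1,\dots,T\}$ and every $u\in\Theta$ satisfy $\sum_{b\in\mathcal I}(q_b(u)-q_b(y_b))\lesssim\delta^{-2}$.*

The centers need not be the tracker's own outputs. The next result shows that the tracker's observable gain measures how far the centers are from the optimal prices.

**Proposition 2.** *Run experiments of size $\delta$ in fixed periods $t_1<\dots<t_N$, with centers chosen from the past, and pass them to Algorithm 1. Let $\max\{\delta^p,1/T\}\le\rho\le2$, and define*
$$\mathrm{Err}(\mathcal I)=\sum_{b\in\mathcal I}\|x_b-x_{t_b}^*\|^2,\qquad \mathrm{Gain}(\mathcal I)=\sum_{b\in\mathcal I}q_b(y_b),\qquad Z=N\rho^2+\frac{V_T}{\rho\delta^2}.$$
*With probability at least $1-T^{-2}$, every interval $\mathcal I$ satisfies*
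$$\tfrac\mu2\mathrm{Err}(\mathcal I)-C_4Z\le\mathrm{Gain}(\mathcal I)\le C_4\big(\mathrm{Err}(\mathcal I)+Z\big).$$

### 4.2 Scheduling the Experiments

If $w<v$, then $R^*=T$ and the seller posts a constant price in $\Theta$. Otherwise, set
$$\rho=\max\{v^{1/5},(v/w)^{1/\chi}\},\qquad \theta=\lceil4C_3\rho^5/v\rceil .$$
The size $\delta$, ramp length $\tau$ and spacing $n$ of the experiments are
$$\delta=\begin{cases}\rho^{1/p},&\gamma<2,\\ \rho,&\gamma\ge2,\end{cases}\qquad \tau=\begin{cases}1,&\gamma\le1,\\ \theta,&\gamma>1,\end{cases}\qquad n=\lceil2\theta\delta^2/\rho^2\rceil .$$

> **Algorithm 2: Spaced experiments.**
> Divide time into blocks of $n$ periods. In each complete block $b$:
> 1. Post the tracker's output $x_b=y_b$ for $n-2\tau$ periods.
> 2. Draw an experiment with center $x_b$ and move to its price in $\tau$ equal steps. Use the last revenue to form $G_b$, and update the tracker.
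> 3. Move to $y_{b+1}$ in $\tau$ equal steps.
>
> Keep the price fixed during an incomplete final block.

**Theorem 1.** *Under Assumptions 1–3, for every $\gamma\in[0,\infty]$, this policy satisfies $\mathcal W_\gamma\le w$ on every sample path and has $\mathrm{D\text{-}Reg}(T)\lesssim R^*$.*

The price path takes one of three forms. For $\gamma\le1$, a regular price is interrupted by one-period jumps. For $1<\gamma<2$, the jumps become gradual excursions. For $\gamma\ge2$, the price oscillates continually with a small amplitude. Each experiment requires $O(\log T)$ projections.

### 4.3 A Matching Lower Bound

**Theorem 2.** *Let $\Theta=[1,2]^d$, $\mathcal K=[\frac12,\frac52]^d$, $\mu=\frac12$, $L=2$, $B_r=d+4$ and $\xi_t\equiv0$. Fix $p\in[1,\infty]$ and $\gamma\in[0,\infty]$. Suppose a policy meets the budget on every instance satisfying Assumptions 1–2. For finite $\gamma$, it suffices that $\mathsf E\,\mathcal W_\gamma^{\bar\gamma}\le w^{\bar\gamma}$. Then some such instance has*
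$$\mathrm{D\text{-}Reg}(T)\ge cR^*/\ell^3$$
*for all $T\ge T_0$, where $c>0$ and $T_0$ are absolute constants.*

The hard instances have a fluctuating revenue level, so holding a price reveals little. The main step bounds the seller's information by a product of two quantities: how far prices are from the optimum, and how much they move. The first is controlled by the regret and the second by the budget. Hölder's inequality joins them, and it becomes the Cauchy–Schwarz inequality at $\gamma=2$.

The two theorems also settle the case where adjustments are paid for.

**Corollary 1.** *Let $\gamma<\infty$. On the class of Theorem 2, the minimax value of $\mathrm{D\text{-}Reg}(T)+\mathsf E\sum_t\|\tilde x_t-\tilde x_{t-1}\|^\gamma$ is, up to the factors hidden in $\lesssim$,*
$$T v^{\alpha},\qquad \alpha=\frac{2\bar\gamma}{5\bar\gamma+\max\{2-\gamma,0\}/p}.$$
*Thus adjustment costs leave the exponent $2/5$ unchanged exactly when $\gamma\ge2$ or $p=\infty$.*

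## 5 Unknown $p$: Small Experiments Check Large Ones

A seller who overestimates $p$ runs experiments that are too large and follows a biased gradient. In general continuum-armed bandits, unknown smoothness raises the regret by a polynomial factor (Locatelli and Carpentier, 2018). Here it costs only logarithmic factors when $\gamma\le1$, which covers limits on the number of changes and on total distance. For $\gamma\ge2$, Algorithm 2 does not use $p$ at all.

Let $\gamma\le1$. If $w<\max\{v,2\ell D/T\}$, post a constant price in $\Theta$. Otherwise, define
$$\delta_j=2^{-j},\qquad \rho_j=\max\big\{v^{1/5},(v\delta_j^{\gamma-2}/w)^{1/3}\big\},\qquad j=0,1,\dots,J,$$
where $J$ is the first index with $\delta_J\le\rho_J$. Let $n_j$ be the smallest power of two that is at least $8(J+1)C_3\rho_j^3\delta_j^2/v$.

> **Algorithm 3: Experiments of all sizes.**
> Keep one tracker for each size $\delta_j$, and start in phase $0$.
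> 1. In phase $j$, the base price $\bar x_t$ is the current output of tracker $j$.
> 2. For each $i\le J$, in the periods $bn_i+i$ with $b\ge1$, run a one-period experiment of size $\delta_i$ centered at $\bar x_t$, and update tracker $i$. In all other periods, post $\bar x_t$.
> 3. Let $Q_i$ be $n_i$ times the gain of tracker $i$ since the phase began. If $Q_i>C_5T\rho_i^2$ for some $i>j$, begin phase $j+1$ in the next period.

**Theorem 3.** *Let $\gamma\le1$ and $k\ge2$. This policy satisfies $\mathcal W_\gamma\le w$ on every sample path. Under Assumptions 1–3, it has $\mathrm{D\text{-}Reg}(T)\lesssim R^*$ simultaneously for all $p\in[1,k]\cup\{\infty\}$.*

The seller can therefore begin by treating demand as linear. Small experiments run in the background, and the seller stops relying on large ones only when the small ones show that revenue is being lost.

## 6 Conclusion

When price adjustments are limited, the value of smooth demand depends on how adjustments are counted. Under a subquadratic budget, smoothness permits large experiments, which use the budget efficiently. Under a quadratic budget or a cap, it does not improve the rate.

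Our policies use $V_T$ and the curvature bound $\mu$, and we have not optimized the dependence on $d$. Adaptation to $V_T$ under a budget remains open, as does adaptation to $p$ for $1<\gamma<2$. The lower bound relies on fluctuations in the revenue level, so a market with a stable level may need fewer adjustments.

# E-Companion

## EC.1 Technical Supplements for Section 4

Since $\nabla r_t(x_t^*)=0$, every $x\in\mathcal K$ satisfies
$$\tfrac\mu2\|x-x_t^*\|^2\le r_t(x_t^*)-r_t(x)\le\tfrac L2\|x-x_t^*\|^2.\tag{2}$$
In particular, a constant price in $\Theta$ has regret $\lesssim T$.

*Proof of (1).* The norm bound follows from clipping. Without clipping, coordinate $i$ of $\mathsf E[G\mid\mathcal F]$ equals $\mathsf E[\kappa(\zeta)r_t(x+\delta\delta_0\zeta e_i)]/(\delta\delta_0)$. The Taylor polynomial contributes exactly $\partial_ir_t(x)$. The remainder contributes at most $L\delta^p\max_{[-1,1]}|\kappa|$ in absolute value. The sub-Gaussian tail gives $\mathsf E|\phi_t-\hat\phi_t|\le2\sigma_\xi T^{-2}$ conditionally on the price. Clipping therefore adds a bias $\lesssim T^{-2}/\delta\le1/T$. ∎

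*Proof of Proposition 1.* On $\Theta$ we have $\|\nabla q_b\|\le\bar G$. Hence each expert moves by at most $2\delta^2\bar G/\mu=(2C_2/\mu+D)\delta$.

The function $\varepsilon q_b$ varies over $\Theta$ by at most $\varepsilon\bar GD\le\delta$. Reweighting thus changes the weights by at most $e^\delta-1\le2\delta$ in $\ell_1$ norm, and mixing changes them by at most $2/T\le2\delta$. These changes move $y_b$ by at most $4D\delta$ more, which proves the first claim.

Next consider one batch of expert $i$, and put $e_a=\|y^i_b-u\|^2$ in its $a$-th round. Strong concavity and the projection inequality give
$$q_b(u)-q_b(y_b^i)\le\frac\mu4(a+\delta^{-2})(e_a-e_{a+1})-\frac\mu4e_a+\frac{\bar G^2}{\mu(a+\delta^{-2})}.$$
The sum over the batch telescopes to at most $\mu D^2/(4\delta^2)+\bar G^2\ell/\mu\lesssim\delta^{-2}$.

Because $\varepsilon\bar G^2=\mu/2$, the function $e^{\varepsilon q_b}$ is concave on $\Theta$. Therefore
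$$\omega_{b+1}^i\ge(1-1/T)\,\omega_b^i\exp\big(\varepsilon(q_b(y_b^i)-q_b(y_b))\big).$$
All weights lie in $[1/(Tm),1]$. So on the batch,
$$\sum_b\big(q_b(y_b^i)-q_b(y_b)\big)\le\frac{\ln(Tm)+2}{\varepsilon}\lesssim\delta^{-2}.$$
Every interval is a disjoint union of at most $2m$ batches of the experts. Adding the two bounds over these batches proves the second claim. ∎

*Proof of Proposition 2.* Write $u_b=x_{t_b}^*$. Let $g_b$ be the mean of $G_b$ given the history before its draw. By (1), $\|g_b-\nabla r_{t_b}(x_b)\|\le\beta:=2C_1\rho$.

Set $\bar u_1=u_1$. Keep $\bar u_b=\bar u_{b-1}$ if this point is within $\rho$ of $u_b$, and otherwise set $\bar u_b=u_b$. This deterministic sequence has at most $1+V_T/\rho\le3V_T/\rho$ constant pieces.

For any predictable $z_b\in\Theta$, put $X_b=(G_b-g_b)^{\mathtt T}(z_b-x_b)$. Hoeffding's lemma bounds the conditional mean of $e^{\pm\lambda X_b}$ by $\exp(\lambda^2C_2^2\|z_b-x_b\|^2/(2\delta^2))$. Take $\lambda=\mu\delta^2/(4C_2^2)$, and apply Markov's inequality with a union bound. With probability at least $1-T^{-2}$, for all intervals and for both $z=\bar u$ and $z=y$,
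$$\Big|\sum_{b\in\mathcal I}X_b\Big|\le\frac\mu8\sum_{b\in\mathcal I}\|z_b-x_b\|^2+A,\qquad A=\frac{\ln(4T^4)}{\lambda}\lesssim\delta^{-2}.$$

For the lower bound, use $\beta s\le\mu s^2/8+2\beta^2/\mu$, then strong concavity, then (2):
$$\begin{aligned}\sum_{\mathcal I}q_b(\bar u_b)+A&\ge\sum_{\mathcal I}\Big(g_b^{\mathtt T}(\bar u_b-x_b)-\tfrac{3\mu}8\|\bar u_b-x_b\|^2\Big)\\&\ge\sum_{\mathcal I}\Big(r_{t_b}(\bar u_b)-r_{t_b}(x_b)-2\beta^2/\mu\Big)\\&\ge\tfrac\mu2\mathrm{Err}(\mathcal I)-N\big(L\rho^2/2+2\beta^2/\mu\big).\end{aligned}$$
Proposition 1, applied on each constant piece, gives $\sum_{\mathcal I}q_b(\bar u_b)-\mathrm{Gain}(\mathcal I)\lesssim V_T/(\rho\delta^2)$. This proves the first inequality.

For the upper bound,
$$\mathrm{Gain}(\mathcal I)\le\sum_{\mathcal I}\Big(g_b^{\mathtt T}(y_b-x_b)-\tfrac\mu8\|y_b-x_b\|^2\Big)+A\le\frac2\mu\sum_{\mathcal I}\|g_b\|^2+A .$$
It remains to use $\|g_b\|\le L\|x_b-u_b\|+\beta$. ∎

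*Proof of Theorem 1.* We may assume $w\ge v$. Then $T^{-1/5}\le\rho\le\delta\le1$, $\delta^p\le\rho$ and $T\rho^2\le R^*$. Since $\rho^5\ge v$, we also have
$$\frac{2\tau}n\le\frac{\rho^2}{\delta^2}\le1,\qquad \frac{8C_3\rho^3\delta^2}{v}\le n\lesssim\frac{\rho^3\delta^2}v.\tag{3}$$
All posted prices lie in $\mathcal K$ by convexity.

*Budget.* By Proposition 1, each block contains at most $2\tau$ moves, each of length at most $2C_3\delta/\tau$. For $\gamma\le1$, this gives
$$\mathcal W_\gamma\le4C_3\delta^\gamma/n\le v\delta^{\gamma-2}\rho^{-3}=v\rho^{-\chi}.$$
For $1<\gamma\le\infty$, it gives
$$\mathcal W_\gamma\le(2\tau/n)^{1/\gamma}\,2C_3\delta/\tau\le v\rho^{2/\gamma-5}\delta^{1-2/\gamma}=v\rho^{-\chi}.$$
In both cases $v\rho^{-\chi}\le w$ by the choice of $\rho$.

*Regret.* Let $t_b$ be the observation period of block $b$. By (2), the regret in a period $t$ of that block is at most
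$$\tfrac{3L}2\Big(\|\tilde x_t-x_b\|^2+\|x_b-x_{t_b}^*\|^2+\|x_{t_b}^*-x_t^*\|^2\Big).$$
We sum each term over time and use (3).

- The first term is nonzero in at most $2\tau$ periods per block. Its total is $\lesssim T\tau\delta^2/n\le T\rho^2$.
- For the second term, $x_b=y_b$ makes the gain zero. Proposition 2 bounds its total by a quantity $\lesssim nZ\le T\rho^2+nV_T/(\rho\delta^2)\lesssim T\rho^2$. The exceptional event adds at most $D^2/T$ in expectation.
- The third term is at most $D$ times the variation of $x_t^*$ within the block. Its total is at most $nDV_T\lesssim T\rho^2$.

The incomplete block costs $\lesssim n\le nV_T\lesssim T\rho^2$. ∎

*Proof of Theorem 2.* For $\gamma>2$, the budget implies $\mathsf E\mathcal W_2^2\le w^2$, so we may assume $\gamma\le2$. Raising $w$ to $v$ does not change $R^*$, so we may also assume $w\ge v$. Put
$$\epsilon=\frac1{17\ell^{3/2}},\qquad\rho=\epsilon\max\{v^{1/5},(v/w)^{1/\chi}\},\qquad\delta=\rho^{1/p}.$$

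*Step 1: the instances.* Write $z=x_1-\frac32\in[-1,1]$ for the centered first price. Let $\Delta(z)=\frac{\rho\delta}2\sin(z/\delta)$ if $p<\infty$, and $\Delta(z)=\rho z/2$ if $p=\infty$. In both cases,
$$|\Delta(z)|\le\tfrac\rho2\min\{|z|,\delta\},\qquad|\Delta'|\le\tfrac\rho2,\qquad|\Delta''|\le\tfrac12 .$$
Take $S=\min\{T,\lceil V_T/\rho\rceil\}$ blocks of length $n=\lfloor T/S\rfloor$, with independent uniform signs $s_i$. In block $i$, let
$$r_t(x)=d+2-\tfrac12\|x-\tfrac32\mathbf 1\|^2+s_i\Delta(z)+\Lambda_t .$$
After period $Sn$, repeat the last function.

The Hessian of $r_t$ has eigenvalues in $[-\frac32,-\frac12]$. For finite $p$, the derivative of $\Delta$ of order $\lceil p\rceil$ is Hölder with exponent $p+1-\lceil p\rceil$ and constant $\rho\delta^{-p}=1$. So Assumption 2 holds with $L=2$.

The maximizer has its other coordinates equal to $\frac32$, and it solves $z^*=s_i\Delta'(z^*)$. Hence $0.4\rho\le s_iz^*\le\rho/2$. The path variation is therefore at most $(S-1)\rho\le V_T$.

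The levels $\Lambda_t$ follow an independent multi-scale random walk in each block. Number the periods of a block $1,\dots,n$. Let $\pi(t)=t-2^{\nu(t)}$, where $2^{\nu(t)}$ is the largest power of two dividing $t$. Set $\Lambda_0=0$, and let $\Lambda_t-\Lambda_{\pi(t)}$ be independent centered Gaussians of variance $\varsigma^2=1/(10\ell^2)$.

Each $\Lambda_t$ is a sum of at most $\ell$ increments. So the event $\max_t|\Lambda_t|>1$ has probability at most $2Te^{-5\ell}\le T^{-4}$. Outside this event, the instance satisfies Assumptions 1–2.

From now on, expectations include the signs and levels. Let $z_t$ be the centered first posted price, and put $a_t=|z_t-z_{t-1}|\le2$. Since $w\ge1/T$,
$$\mathsf E\sum_ta_t^\gamma\le Tw^{\bar\gamma}+4T^{-3}\le2Tw^{\bar\gamma}.\tag{4}$$
Let $\bar R=\frac14\mathsf E\sum_t(z_t-z_t^*)^2$. By (2), the worst-case regret is at least $\bar R-T^{-3}$. We will show that $\bar R\ge T\rho^2/200$. This proves the theorem, because $T\rho^2\ge\epsilon^2R^*/2$ and $R^*\ge T^{3/5}$.

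We may assume $\bar R\le T\rho^2$. Then
$$\mathsf E\sum_tz_t^2\le8\bar R+T\rho^2/2\le9T\rho^2.\tag{5}$$

*Step 2: the divergence.* Let $P_s$ be the law of the first $Sn$ prices and observations given the signs $s$. Let $s^{(i)}$ be $s$ with sign $i$ reversed. Within a block, write $f_t=\Delta(z_t)$ and $f_0=0$.

Given the signs and the past, $\Lambda_{\pi(t)}$ is known. So the observation in period $t$ is Gaussian with variance $\varsigma^2$. Reversing $s_i$ shifts its mean by $\pm2(f_t-f_{\pi(t)})$ inside block $i$, and by zero elsewhere. The chain rule gives
$$\mathrm{KL}(P_s\|P_{s^{(i)}})=\frac2{\varsigma^2}\,\mathsf E_s\sum_{t\in\text{block }i}(f_t-f_{\pi(t)})^2.\tag{6}$$
The terms with $\pi(t)=0$ add up to at most $\ell\rho^2/4$ in each block. Let $F$ be the sum of all remaining terms over all blocks.

*Step 3: bounding the information.* There are at most $\ell$ values of $\nu$. For each value, the intervals $[\pi(t),t]$ with $\nu(t)=\nu$ are disjoint. Thus $F\le2\ell\sum_tf_t^2$, and (5) gives
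$$\mathsf EF\le5\ell T\rho^4 .$$

For $\gamma\le1$, subadditivity gives
$$(f_t-f_{\pi(t)})^2\le\rho^2\delta^{2-\gamma}|z_t-z_{\pi(t)}|^\gamma\le\rho^2\delta^{2-\gamma}\sum_{\pi(t)<u\le t}a_u^\gamma .$$
By (4), $\mathsf EF\le2\ell Tw\rho^{\chi-1}$.

For $1<\gamma\le2$, we use the following inequalities for real $f,f'$:
$$\tfrac12(f-f')^2\le\big|f|f|-f'|f'|\big|\le(|f|+|f'|)\,|f-f'|.$$
Apply the first to the pair $(f_t,f_{\pi(t)})$, telescope the middle expression along the interval, and apply the second to each step. With $\hat z_u=\min\{|z_u|,\delta\}$, this yields
$$F\le\frac{\ell\rho^2}2\sum_{u=2}^T(\hat z_u+\hat z_{u-1})\,a_u .$$
Let $\gamma'=\gamma/(\gamma-1)\ge2$, so that $\hat z_u^{\gamma'}\le\delta^{\gamma'-2}z_u^2$. Hölder's inequality, (4) and (5) give
$$\mathsf EF\le\ell\rho^2\big(9\delta^{\gamma'-2}T\rho^2\big)^{1/\gamma'}(2T)^{1/\gamma}w\le6\ell Tw\,\rho^{4-2/\gamma}\delta^{2/\gamma-1}=6\ell Tw\rho^{\chi-1}.$$

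In all cases, $\mathsf EF\le6\ell T\min\{\rho^4,w\rho^{\chi-1}\}$. If $S=T$, then $F=0$. Otherwise $S\ge V_T/\rho$, and
$$\mathsf EF/S\le6\ell\min\{\rho^5/v,\ w\rho^\chi/v\}\le6\ell\epsilon^3 .$$
The average of (6) over $s$ and $i$ is therefore at most $14\ell\epsilon^2/\varsigma^2=140\ell^3\epsilon^2\le\frac12$.

*Step 4: conclusion.* By Pinsker's and Jensen's inequalities, the total variation distance between $P_s$ and $P_{s^{(i)}}$ is at most $\frac12$ on average. Let $N_i$ be the fraction of periods in block $i$ with $s_iz_t\le0$. The means of $N_i$ under $s$ and under $s^{(i)}$ sum to at least one minus that distance. Hence $\mathsf EN_i$ is at least $\frac14$ on average over $i$.

Each period counted by $N_i$ has $|z_t-z_t^*|\ge0.4\rho$. Since $Sn\ge T/2$, we obtain
$$\bar R\ge\tfrac14(0.4\rho)^2\,Sn/4\ge T\rho^2/200 .\qquad∎$$

*Proof of Corollary 1.* For $\gamma>2$, apply Theorem 1 with $w=v^{1/5}$. The adjustment cost is at most $Tv^{\gamma/5}\le Tv^{2/5}$. The lower bound follows from Theorem 2 with $w$ so large that the budget never binds.

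For $\gamma\le2$, we have $\alpha=2\bar\gamma/(\bar\gamma\chi+2)\le2/5$. Choose $w^{\bar\gamma}=v^\alpha$, which gives $(v/w)^{2/\chi}=v^\alpha$. Theorem 1 yields the upper bound. Conversely, a policy either pays more than $Tv^\alpha$ in expected adjustment costs on some instance, or is covered by Theorem 2. ∎

## EC.2 Technical Supplements for Section 5

*Proof of Theorem 3.* If $w<\max\{v,2\ell D/T\}$, then $T\lesssim R^*$ and the constant price suffices. Assume otherwise, and put $\rho=\max\{v^{1/5},(v/w)^{1/\chi}\}\le1$.

*Step 1: the schedule.* The definitions give $J\le\ell$ and $\rho_j\le\rho_{j+1}\le2\rho_j$. For $j\le J$, they also give $\delta_j\ge v^{1/5}/2\ge1/T$ and $\rho_j\le2$. The quantity
$$\rho_j^3\delta_j^2=\max\{v^{3/5}\delta_j^2,\ v\delta_j^\gamma/w\}$$
is nonincreasing in $j$ and is at least $v/4$. It follows that $n_i$ divides $n_j$ for $i\ge j$, that $n_J>J$, and that $n_j\lesssim\rho_j^3\delta_j^2/v$. Experiments of different sizes have different residues modulo $n_J$, so they never share a period.

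*Step 2: the budget.* The function $\|\cdot\|^\gamma$ is subadditive. An experiment of size $\delta_j$ uses at most $2\delta_j^\gamma$ of the budget, and the resulting change of base price uses at most $C_3\delta_j^\gamma$. Each change of phase uses at most $D$. There are at most $T/n_j$ experiments of size $\delta_j$, and $\rho_j^3\ge v\delta_j^{\gamma-2}/w$. The total is at most
$$3C_3T\sum_j\delta_j^\gamma/n_j+JD\le\tfrac38wT+\tfrac12wT\le wT .$$
Also, since $\rho_j^3\ge v^{3/5}$,
$$\sum_t\|\tilde x_t-\bar x_t\|^2\le T\sum_j\delta_j^2/n_j\le Tv^{2/5}.\tag{7}$$

*Step 3: the right size.* Call $j$ *valid* if $\delta_j^p\le\rho_j$. The valid indices form a set $\{j^*,\dots,J\}$. We claim that $\rho_{j^*}\le2\rho$.

If $j^*=0$, this follows from $\chi\ge3$. Otherwise, the index $j=j^*-1$ has $\delta_j>\rho_j^{1/p}$. Then either $\rho_j=v^{1/5}$, or $\rho_j^3\le v\rho_j^{(\gamma-2)/p}/w$, which means $\rho_j^\chi\le v/w$. In both cases $\rho_j\le\rho$, and the claim follows.

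Apply Proposition 2 with parameters $(\delta_i,\rho_i)$ to every valid tracker $i$. All its conclusions hold together with probability at least $1-(J+1)T^{-2}$. The complement adds regret $\lesssim1$, so we work on this event.

*Step 4: gain and error are comparable.* Let $\mathcal T$ be an initial segment of a phase $j\le j^*$, and let $i\ge j^*$. Put $\mathcal E=\sum_{t\in\mathcal T}\|\bar x_t-x_t^*\|^2$. Let $\mathrm{Err}_i$ be the error of Proposition 2 over the experiments of size $\delta_i$ in $\mathcal T$.

Cut $\mathcal T$ after every period congruent to $j$ modulo $n_i$. Because $n_i$ divides $n_j$, the base price is constant on each piece. All but at most three pieces have length $n_i$ and contain exactly one experiment of size $\delta_i$.

On such a piece, any two values of $\|\bar x_t-x_t^*\|^2$ agree up to a factor $2$ and an additive term $2D$ times the variation of $x_t^*$ on the piece. Each exceptional piece contributes at most $n_iD^2$ to either sum. Therefore
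$$\mathcal E\lesssim n_i\mathrm{Err}_i+n_iV_T,\qquad n_i\mathrm{Err}_i\lesssim\mathcal E+n_iV_T .$$
By Step 1, both $n_iV_T$ and $n_iZ$ are $\lesssim T\rho_i^2$. Proposition 2 now gives, at the end of $\mathcal T$,
$$\mathcal E\lesssim\max\{Q_i,0\}+T\rho_i^2,\qquad Q_i\lesssim\mathcal E+T\rho_i^2.\tag{8}$$
The constants in (8) depend on neither $p$ nor $C_5$.

*Step 5: the phases.* In phase $j^*$, tracker $j^*$ receives its own outputs as centers, so $Q_{j^*}=0$. The first part of (8) gives $\mathcal E\lesssim T\rho_{j^*}^2$ throughout this phase. The second part then gives $Q_i\lesssim T\rho_i^2$ for every $i>j^*$. We define $C_5$ to be the constant in this last bound. With this choice, the policy never leaves phase $j^*$.

In a phase $j<j^*$, the test ensures $Q_{j^*}\le C_5T\rho_{j^*}^2$ before the last period of the phase. By (8), such a phase also has $\mathcal E\lesssim T\rho_{j^*}^2$, since its last period adds at most $D^2$.

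There are at most $J+1$ phases. Combining their bounds with (2) and (7) gives
$$\mathrm{D\text{-}Reg}(T)\lesssim T\rho_{j^*}^2+Tv^{2/5}\lesssim T\rho^2\le R^*.\qquad∎$$
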